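# Cutting Off Large Eigenvalues of Dense Positive Definite Matrices without Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods for positive definite linear systems, and for smooth convex problems whose curvature is described by a positive definite matrix. Let the matrix be given by its $n^2$ entries and have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We reach relative residual $\epsilon$ in
$$\tilde O\Big(\min_{1\le\tau<n}\big\{n\tau^{\omega-1}+n^2\sqrt{\kappa_\tau}\,\log\tfrac1\epsilon\big\}\Big),\qquad \kappa_\tau=1+\frac1n\sum_{i>\tau}\frac{\lambda_i}{\lambda_n},$$
operations of exact arithmetic, where $\omega$ is an exponent of matrix multiplication. The method needs no spectral information, and the bound does not depend on the size of the top $\tau$ eigenvalues. For bounded $\kappa_\tau$, the cost is nearly linear in the input size up to $\tau=n^{0.728}$. This derandomizes the bound of Dereziński and Yang for dense positive definite systems. Randomized methods remain faster for larger $\tau$. The proof rests on a deterministic Nyström approximation computed in $\tilde O(n\tau^{\omega-1})$ operations, and on a rule that turns any residual into a good descent direction with $\tilde O(\tau)$ nonzero entries.

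**Keywords:** Preconditioning, Volume sampling, Derandomization, Linear systems, Accelerated methods

## 1 Introduction

**Motivation.** Let $B\in\mathbb R^{n\times n}$ be dense and positive definite, with $\tau$ eigenvalues much larger than the others. Doikov and Rodomanov [13] remove the influence of these eigenvalues by a preconditioner $P_\tau$, a polynomial of degree $\tau$ in $B$. They show that $P_\tau$ is proportional to the expected inverse of a random principal submatrix of size $\tau+1$, drawn by *volume sampling*. Their gradient method is therefore a deterministic counterpart of the coordinate method of [25], with a similar convergence rate.

The two methods differ greatly in cost. A randomized step touches $\tau+1$ *columns* of $B$. A step with $P_\tau$ makes $\tau$ *passes* over all of $B$. The classical guarantee for the Conjugate Gradient Method also charges one pass for each large eigenvalue. Randomized solvers avoid this charge, and need only $\tilde O(n^2)$ operations even when $\tau$ is a large power of $n$ [8, 9].

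We ask whether this gain requires randomness. Taking the expectation of a random step destroys its sparsity. Instead, we construct one sparse step that is as good as a typical random one, in about the time needed to apply it. For $\tau\le n^{1/(\omega-1)}$, this cuts off $\tau$ eigenvalues at the price of polylogarithmically many passes.

**Related Work.** The behavior of Conjugate Gradients in the presence of outlying eigenvalues is classical [4]. See [3, Section 2.4] for a recent account of the problem. Greedy coordinate descent [22] is deterministic and has cheap steps, but its standard rate depends on the diagonal of $B$, which the outliers may dominate.

Building on volume sampling, Dereziński and Yang [9] gave a randomized solver of cost $\tilde O(n^2+n\tau^{\omega-1})$ for matrices with a well-conditioned tail. The dependence on the tail was improved in [7]. Dereziński and Sidford [8] reached $\tilde O(n^2+\tau^\omega)$, again with randomization. These results also cover nonsymmetric matrices. We know of no published deterministic solver that is nearly linear for polynomially many outliers of arbitrary size.

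Randomized Nyström approximations can be computed from $\tilde O(n\tau)$ entries in $\tilde O(n\tau^{\omega-1})$ operations [19, 20]. The derandomization of volume sampling in [10] processes the entire matrix. The deterministic sublinear method of [18] bounds the entrywise error.

We use several known ideas:

- Coordinate descent on the Schur complement of a Nyström approximation appears, with random sampling, in [17].
- Refining a coarse set of columns by adaptive rounds comes from [11].
- Repeated halving within small groups is the merge-and-reduce technique [6], which is also the basis of kernel thinning [5, 26].
- Sparsification by matrix regret minimization is studied in [1].
- Accelerating a solver through a shifted problem follows [16].

**Contributions.**

| Method | Deterministic | Operations | Nearly linear for |
|---|---|---|---|
| Conjugate Gradients [4] | yes | $n^2\tau$ | $\tau=\mathrm{polylog}\,n$ |
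| Dereziński–Yang [9] | no | $n^2+n\tau^{\omega-1}$ | $\tau\le n^{1/(\omega-1)}$ |
| Dereziński–Sidford [8] | no | $n^2+\tau^{\omega}$ | $\tau\le n^{2/\omega}$ |
| Theorem 8 | **yes** | $n^2+n\tau^{\omega-1}$ | $\tau\le n^{1/(\omega-1)}$ |

*Table 1. Solving a dense positive definite system with $\lambda_{\tau+1}=O(\lambda_n)$. Logarithmic factors are omitted.*

All our algorithms are deterministic. They assume exact arithmetic and access to the entries of $B$.

- We select $\tilde O(\tau)$ pivots whose Schur complement has trace at most $3\sum_{i>\tau}\lambda_i$ and norm at most $\frac3\tau\sum_{i>\tau}\lambda_i$. This takes $\tilde O(n\tau^{\omega-1})$ operations (Theorem 4). The main tool is a one-sided spectral sparsification that runs in matrix multiplication time (Lemma 3).
- We build a preconditioner with condition number at most $3\kappa_\tau$. It can be applied to relative accuracy $\eta$ in $\tilde O(n^2\log\frac1\eta)$ operations, whatever the value of $\tau$ (Theorem 6). Up to a constant factor, its condition number is never worse than that of $P_\tau$ (Proposition 7).
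- We deduce our main result, the bound for linear systems in Theorem 8. Corollary 9 extends it to smooth strongly convex problems with a given curvature matrix and known parameters.

## 2 Notation and Assumptions

Throughout, $B=B^\top\succ0$ has order $n\ge2$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For an integer $1\le\tau<n$, put
$$T_\tau=\sum_{i>\tau}\lambda_i,\qquad \kappa_\tau=1+\frac{T_\tau}{n\lambda_n}\le1+\frac{\lambda_{\tau+1}}{\lambda_n},\qquad h=\lceil\log_2 2n\rceil .$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_H=\langle Hx,x\rangle^{1/2}$. The elementary symmetric polynomial of degree $j$ is $\sigma_j$.

**Assumption 1.** Reading an entry of $B$, an arithmetic operation on real numbers, a square root and a comparison each have unit cost. We fix $\omega\in(2,3]$ such that two $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations.

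One may take $\omega=2.372$ [2]. By the usual block recursion, the inverse and the Cholesky factor of a positive definite matrix cost $O(N^\omega)$. The characteristic polynomial can be computed deterministically in $O(N^\omega\log N)$ operations [14]. The notation $\tilde O$ hides only constants and powers of $\log n$.

For a set of *pivots* $S\subseteq[n]$, the Schur complement is
$$B/S=B-B_{:S}B_{SS}^{-1}B_{S:}=B-UU^\top .$$
The factor $U\in\mathbb R^{n\times|S|}$ is obtained from the Cholesky factor of $B_{SS}$ in $O(n|S|^{\omega-1})$ operations.

For the analysis, write $B=\Phi^\top\Phi$, where $\Phi$ has columns $\phi_1,\dots,\phi_n$. Let $\Pi_S$ be the orthogonal projector onto the span of $\{\phi_i\}_{i\in S}$. Then $B/S=\Phi^\top(I-\Pi_S)\Phi$. Hence $0\preceq B/S\preceq B$, and $B/S$ is positive definite on the coordinates outside $S$. Eliminating further pivots $S'$ from it gives $B/(S\cup S')$.

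We need three standard facts.

**Lemma 1.**

(a) If $\Phi\Phi^\top\preceq\sum_{i\in S}w_i\phi_i\phi_i^\top+\delta I$ with $w_i,\delta\ge0$, then $\|B/S\|\le\delta$.

(b) $\operatorname{tr}(B/S)\le\tau\|B/S\|+T_\tau$.

(c) For $a_1\ge\dots\ge a_N>0$ and $0\le j\le N$,
$$\frac1{j+1}\sum_{i>j}a_i\;\le\;\frac{\sigma_{j+1}(a)}{\sigma_j(a)}\;\le\;\sum_{i>j}a_i .$$

## 3 Fast Gradient Method with Inexact Preconditioning

Our preconditioner will be applied by an iterative procedure, whose output is neither exact nor linear in its input. We therefore begin with a version of the Fast Gradient Method [21] that tolerates such errors. Let $f$ be twice differentiable, with
$$qH\preceq\nabla^2f(x)\preceq H\qquad\text{for all }x\in\mathbb R^n, \tag{1}$$
where $H\succ0$ and $0<q\le1$.

> **Algorithm 1: Inexactly Preconditioned Fast Gradient Method**
>
> Set $\theta=\sqrt q$ and $z_0=x_0$. For $k=0,1,\dots$:
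> 1. Set $y_k=(x_k+\theta z_k)/(1+\theta)$ and $g_k=\nabla f(y_k)$.
> 2. Find any $d_k$ with $\|d_k-H^{-1}g_k\|_H\le\frac q6\|g_k\|_{H^{-1}}$.
> 3. Set $x_{k+1}=y_k-d_k$ and $z_{k+1}=(1-\theta)z_k+\theta y_k-d_k/\theta$.

**Proposition 2.** Under (1), we have $f(x_k)-f^\star\le2(1-\theta/4)^{2k}\,(f(x_0)-f^\star)$.

Statements of this kind are well known, and we include the proof for completeness.

## 4 Deterministic Choice of Pivots

We look for a small set $S$ such that $B/S$ has no large eigenvalues. To stay within our budget, we only factor principal submatrices of order $\tilde O(\tau)$.

### 4.1 Sparsifying One Group

Choosing vectors one at a time, with a matrix update after each choice, has at least cubic cost. The next lemma chooses them in polylogarithmically many batches. Within a batch, we control only a weighted Frobenius norm, which is cheap. The weights change between batches so that the average satisfies a spectral bound.

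**Lemma 3.** Let $u_1,\dots,u_N$, with $N\le n$, be linearly independent vectors given by their Gram matrix. For a vector $p\ge0$, write $\Sigma(p)=\sum_ip_iu_iu_i^\top$. Suppose that a probability vector $p$, a number $\delta>0$ and an integer $d\ge1$ satisfy
$$u_i^\top(\Sigma(p)+\delta I)^{-1}u_i\le d\qquad\text{for all }i. \tag{2}$$
Then, in $\tilde O(N^\omega+Nd)$ operations, one can deterministically find a probability vector $p'$ with at most $2^{13}dh^5$ nonzero entries such that
$$\Sigma(p')+\delta I\;\succeq\;\Big(1-\frac1{2h}\Big)\big(\Sigma(p)+\delta I\big). \tag{3}$$

The bound (3) is one-sided. This is all that Lemma 1(a) needs, and it lets us truncate the errors of the opposite sign.

### 4.2 Approximation Quality

Fix $d=2\tau+2$ and $m=2^{13}dh^5$. A *sweep* starts from a set of active indices. While more than $2m$ indices are active, it splits them into groups of sizes between $2m$ and $4m$. It applies Lemma 3 to each group and keeps only the supports of the vectors $p'$. A sweep has at most $h$ levels, processes at most $n/m$ groups, and returns at most $2m$ indices.

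We use two rules to define the input of Lemma 3 for a group $G$.

*Coarse rule.* Let $a$ be the vector of eigenvalues of $B_{GG}$. Set
$$\delta=\frac{\sigma_{\tau+1}(a)}{\sigma_\tau(a)},\qquad \ell_i=\big[B_{GG}(B_{GG}+\delta I)^{-1}\big]_{ii},\qquad p_i=\frac{\ell_i+1/|G|}{1+\sum_{j\in G}\ell_j},\qquad u_i=\frac{\phi_i}{\sqrt{p_i}} .$$
The number $\delta$ is read off the characteristic polynomial. In this way the symmetric polynomials give the scale of the tail without computing any eigenvalue.

*Fine rule.* Let $S$ be the current set of pivots. For $i\notin S$, let $u_i$ be the unit vector along $(I-\Pi_S)\phi_i$. Each active index carries a mass $w_i$, equal to $(B/S)_{ii}$ at the start of the sweep. For a group of total mass $w_G$, set $p_i=w_i/w_G$ and $\delta=1/d$. The new masses in the group are $w_Gp_i'$.

> **Algorithm 2: Choice of Pivots**
> 1. Let $S$ be the result of a sweep over $[n]$ with the coarse rule.
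> 2. Repeat $3h^2+1$ times: set $t=\operatorname{tr}(B/S)$ and, if $t>0$, add to $S$ the result of a sweep over $[n]\setminus S$ with the fine rule.
> 3. Return $S$, the last value of $t$, and the matrices $U$ and $B_{SS}^{-1}$.

**Theorem 4.** For every $B\succ0$ and $1\le\tau<n$, Algorithm 2 reads $\tilde O(n\tau)$ entries of $B$ and makes $\tilde O(n\tau^{\omega-1})$ operations. Its output satisfies $|S|=O(\tau h^7)$ and
$$\operatorname{tr}(B/S)\le t\le3T_\tau,\qquad \|B/S\|\le t/\tau. \tag{4}$$

## 5 Preconditioning by Sparse Steps

The direct use of Theorem 4 would be to precondition with $UU^\top+\frac t\tau I$. Its condition number is bounded only by $O(\frac n\tau\kappa_\tau)$, which is too large for a nearly linear solver. We remove the factor $n/\tau$ by making steps that are about $n/\tau$ times cheaper than a pass over $B$.

Let $S,t,U$ be the output of Algorithm 2, and let $J=[n]\setminus S$. Define
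$$H=B+\frac tn\sum_{i\in J}e_ie_i^\top,\qquad D=(B/S)_{JJ}+\frac tnI. \tag{5}$$
The matrix $D$ is the Schur complement of $H_{SS}=B_{SS}$ in $H$. If $J$ is empty, then $H^{-1}=B^{-1}$ is already known. Otherwise $t>0$, and (4) gives
$$\frac tnI\preceq D\preceq\frac{2t}\tau I,\qquad \operatorname{tr}D\le2t. \tag{6}$$

### 5.1 Thinning the Residual

Let $r\in\mathbb R^J$ be a unit vector. Every *atom* $e_i/r_i$ has inner product $1$ with $r$, and so does every average of atoms. It remains to find a short list of atoms whose average is small in the $D$-norm. We start with a long list and halve it repeatedly.

> **Algorithm 3: Thinning**
> 1. Set $M=\tau h^2$. Let $N$ be the smallest number of the form $2^jM$, $j\ge0$, with $N\ge n$.
> 2. For each $i$ with $r_i^2\ge D_{ii}/(4t)$, put $\lfloor4Nr_i^2\rfloor$ copies of $e_i/r_i$ in a list. Keep the first $N$ elements.
> 3. While the list is longer than $M$, split it into groups of $M$ pairs. In each group, start from $w=0$ and process the pairs in turn. Name the two atoms of a pair $a$ and $b$ so that $\langle Dw,a-b\rangle\le0$. Keep $a$, discard $b$, and add $a-b$ to $w$.
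> 4. Return the average $v$ of the remaining atoms.

**Lemma 5.** The vector $v$ has at most $\tau h^2$ nonzero entries, and
$$\langle r,v\rangle=1,\qquad \|v\|_D^2\le64\,t/\tau .$$
Both $v$ and $Dv$ are computed in $\tilde O(n\tau)$ operations.

The algorithm never examines the interaction between different groups, so their errors may all point in the same direction. The lemma shows that this is affordable.

### 5.2 Bounds for the Condition Number

To solve a system with $D$, we repeatedly thin the normalized residual and make an exact line search along the result.

**Theorem 6.** The matrix $H$ in (5) satisfies $B\preceq H\preceq3\kappa_\tau B$. Once Algorithm 2 has been run, for any $g\in\mathbb R^n$ and $0<\eta\le\frac12$ one can deterministically find $x$ with
$$\|x-H^{-1}g\|_H\le\eta\|g\|_{H^{-1}}$$
in $\tilde O(n^2\log\frac1\eta)$ operations.

The condition number of the Symmetric Polynomial Preconditioner $P_\tau$ is [13]
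$$\chi_\tau=\frac{\lambda_1\,\sigma_\tau(\lambda_2,\dots,\lambda_n)}{\lambda_n\,\sigma_\tau(\lambda_1,\dots,\lambda_{n-1})}.$$

**Proposition 7.** For every $1\le\tau<n$, we have $\kappa_\tau\le4\chi_\tau$.

Thus, up to a constant, $H^{-1}$ is at least as good a preconditioner as $P_\tau$, while the cost of applying it no longer grows with $\tau$.

### 5.3 Global Complexity

We now state the main result.

**Theorem 8.** Under Assumption 1, there is a deterministic algorithm that, given only $B\succ0$, $b\in\mathbb R^n$ and $0<\epsilon\le\frac12$, returns $x$ with $\|Bx-b\|\le\epsilon\|b\|$ after
$$\tilde O\Big(\min_{1\le\tau<n}\Big\{n\tau^{\omega-1}+n^2\sqrt{\kappa_\tau}\,\log\frac1\epsilon\Big\}\Big)$$
operations.

For example, let the top $\tau=\lfloor n^{0.7}\rfloor$ eigenvalues be arbitrary, and let $\lambda_i=O(\lambda_n\,n/i)$ for $i>\tau$. Then $\kappa_\tau=O(\log n)$, and the cost is $\tilde O(n^2\log\frac1\epsilon)$. The outlier bound for Conjugate Gradients is of order $n^{2.7}$.

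The same tools apply to the smooth strongly convex problems considered in [13].

**Corollary 9.** Let $\mu B\preceq\nabla^2f(x)\preceq LB$ for all $x\in\mathbb R^n$. Suppose that $B$, the constants $0<\mu\le L$, the order $\tau$ and a number $K\ge\kappa_\tau$ are given, and let $0<\epsilon\le\frac12$. After $\tilde O(n\tau^{\omega-1})$ operations of preprocessing, a deterministic method finds $x$ with $f(x)-f^\star\le\epsilon(f(x_0)-f^\star)$ using
$$O\big(\sqrt{L/\mu}\,\log\tfrac1\epsilon\big)$$
gradients of $f$, and $\tilde O\big(n^2\sqrt K\log\frac{2L}\mu\big)$ further operations per gradient.

### 5.4 Discussion

Theorem 8 does not reach the best randomized bound. The solver of [8] has $\tau^\omega$ in place of $n\tau^{\omega-1}$, and it allows a weaker average of the tail. We do not know whether either improvement can be obtained deterministically.

Our method uses both positive definiteness and access to the entries of $B$. If $B=A^\top A$ is given through $A$, the cost of forming $B$ must be added. We do not exploit sparsity, and we do not treat composite terms.

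Finally, the result concerns asymptotic complexity. The constants and logarithmic factors in Algorithm 2 are large, and we have neither analyzed rounding errors nor run experiments.

## A Proofs

### A.1 Proof of Lemma 1

(a) Multiply the assumed inequality by $I-\Pi_S$ on both sides. The sum over $S$ vanishes, so $\|(I-\Pi_S)\Phi\|^2\le\delta$. The left-hand side equals $\|B/S\|$.

(b) The top $\tau$ eigenvalues of $B/S$ are at most $\|B/S\|$. The others are at most the corresponding eigenvalues of $B$, since $B/S\preceq B$.

(c) Write $a^Q=\prod_{i\in Q}a_i$. Then
$$(j+1)\sigma_{j+1}(a)=\sum_{|Q|=j}a^Q\sum_{i\notin Q}a_i\;\ge\;\sigma_j(a)\sum_{i>j}a_i .$$
For the upper bound, note that every set of $j+1$ indices contains an index larger than $j$. Hence every monomial of $\sigma_{j+1}(a)$ occurs in $\sigma_j(a)\sum_{i>j}a_i$. ∎

### A.2 Proof of Proposition 2

After an affine change of variables and subtracting a constant, we may assume that $H=I$, $x^\star=0$ and $f^\star=0$. Let $\mathcal E(x,z)=f(x)+\frac q2\|z\|^2$, and omit the index $k$.

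First consider the exact step $d=g$. Put $w=(1-\theta)z+\theta y$. By the definition of $y$, we have $\theta w=(1-\theta)(y-x)+\theta y$. Since $f(y-g)\le f(y)-\frac12\|g\|^2$,
$$\begin{aligned}
\mathcal E(y-g,\,w-g/\theta)&\le f(y)-\langle g,\theta w\rangle+\tfrac q2\|w\|^2\\
&\le(1-\theta)\big[f(y)+\langle g,x-y\rangle+\tfrac q2\|z\|^2\big]+\theta\big[f(y)-\langle g,y\rangle+\tfrac q2\|y\|^2\big].
\end{aligned}$$
By convexity, the first bracket is at most $\mathcal E(x,z)$. By strong convexity, the second is at most $f(0)=0$.

Now let $e=d-g$. For every point $u$ we have $\|\nabla f(u)\|^2\le2f(u)$, and so
$$f(u-e)\le\big(\sqrt{f(u)}+\|e\|/\sqrt2\big)^2 .$$
The error also changes $\sqrt{q/2}\,\|z_{k+1}\|$ by at most $\|e\|/\sqrt2$. Hence it increases $\sqrt{\mathcal E}$ by at most $\|e\|$.

Both $\|x\|$ and $\|z\|$ are at most $\sqrt{2\mathcal E(x,z)/q}$. Therefore
$$\|e\|\le\tfrac q6\|g\|\le\tfrac q6\|y\|\le\tfrac\theta4\sqrt{\mathcal E(x,z)} .$$
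So one iteration multiplies $\sqrt{\mathcal E}$ by at most $\sqrt{1-\theta}+\theta/4\le1-\theta/4$. Finally, $\mathcal E(x_0,x_0)\le2f(x_0)$. ∎

### A.3 Proof of Lemma 3

Set $\varepsilon=\frac1{2h}$, $s=128dh^2$ and $K=64h^3$.

*Normalization.* Inequality (3) is trivial on the orthogonal complement of the span of the $u_i$. A Cholesky factorization of the Gram matrix therefore lets us assume that $u_i\in\mathbb R^N$. Factor $\Sigma(p)+\delta I=RR^\top$ and put $q_i=R^{-1}u_i$. Then
$$\|q_i\|^2\le d,\qquad A:=\sum_ip_iq_iq_i^\top\preceq I,$$
and (3) is equivalent to
$$A-\sum_ip_i'q_iq_i^\top\preceq\varepsilon I. \tag{7}$$

*One batch.* We use the greedy form of Maurey's argument [12, 23]. Given $X\succ0$, equip the symmetric matrices with the inner product $\langle Z,Z'\rangle_X=\operatorname{tr}(XZZ')$ and its norm $|\cdot|_X$. The matrices $Z_i=q_iq_i^\top-A$ satisfy $\sum_ip_iZ_i=0$ and
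$$\sum_ip_i|Z_i|_X^2\le\sum_ip_i\|q_i\|^2\,q_i^\top Xq_i\le d\operatorname{tr}(XA)\le d\operatorname{tr}X .$$
Hence every symmetric $V$ satisfies $\min_i|V+Z_i|_X^2\le|V|_X^2+d\operatorname{tr}X$.

Start from $V=0$ and add a minimizing $Z_i$, $s$ times. Let $\hat A$ be the average of the $s$ chosen matrices $q_iq_i^\top$, and let $E=A-\hat A=-V/s$. Then
$$E\preceq I,\qquad \operatorname{tr}(XE^2)\le\frac ds\operatorname{tr}X. \tag{8}$$

We have $\langle q_iq_i^\top,q_jq_j^\top\rangle_X=(q_i^\top q_j)(q_i^\top Xq_j)$. So the Gram matrix of the $Z_i$ is computed in $O(N^\omega)$ operations. We maintain the $N$ numbers $\langle V,Z_i\rangle_X$ rather than $V$ itself, and each choice costs $O(N)$. Thus a batch costs $O(N^\omega+Ns)$.

*Truncation.* For a number $e\le1$, let $y=e/(2-e)$. Then $|y|\le\min\{1,|e|\}$, and $2y-e=e^2/(2-e)\ge0$. Hence $e\le2y\le\frac\varepsilon2+\frac2\varepsilon y^2$. Applying this to the eigenvalues of $E$, we see that $Y=E^2(2I-E)^{-2}$ satisfies
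$$0\preceq Y\preceq I,\qquad Y\preceq E^2,\qquad E\preceq\frac\varepsilon2I+\frac2\varepsilon Y. \tag{9}$$

*Choice of weights.* Let $W_1=hI$. For $k=1,\dots,K$, run one batch with $X=W_k^{h-1}$, obtain $E_k$ and $Y_k$, and set $W_{k+1}=W_k+Y_k$.

The Lieb–Thirring inequality [15] (see also [24]) states that, for $W,Z\succeq0$ and an integer $h\ge1$,
$$\operatorname{tr}\big(W^{1/2}ZW^{1/2}\big)^h\le\operatorname{tr}\big(W^hZ^h\big).$$
Apply it with $W=W_k$ and $Z=I+F$, where $F=W_k^{-1/2}Y_kW_k^{-1/2}$. Since $0\preceq F\preceq I/h$, we have $(I+F)^h\preceq I+2hF$. By (8) and (9),
$$\operatorname{tr}W_{k+1}^h\le\operatorname{tr}W_k^h+2h\operatorname{tr}(W_k^{h-1}Y_k)\le\operatorname{tr}W_k^h+\frac{2hd}s\operatorname{tr}W_k^{h-1}.$$

Let $\nu_k=(\operatorname{tr}W_k^h)^{1/h}$. As $N^{1/h}\le2$, we have $\nu_1\le2h$, and Hölder's inequality gives $\operatorname{tr}W_k^{h-1}\le2\nu_k^{h-1}$. Therefore
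$$\nu_{k+1}^h\le\nu_k^h+h\,\frac{4d}s\,\nu_k^{h-1}\le\Big(\nu_k+\frac{4d}s\Big)^h .$$
It follows that
$$\Big\|\frac1K\sum_{k=1}^KY_k\Big\|\le\frac{\nu_{K+1}}K\le\frac{2h}K+\frac{4d}s=\frac{\varepsilon^2}4 .$$

By (9), $\frac1K\sum_kE_k\preceq\varepsilon I$. This is (7), with $p'$ the empirical distribution of all $Ks=2^{13}dh^5$ choices. The total cost is $O(K(hN^\omega+Ns))$. ∎

### A.4 Proof of Theorem 4

*The coarse sweep.* For $G\subseteq[n]$, write $\Sigma_G=\sum_{i\in G}\phi_i\phi_i^\top$. Consider one group $G$, and note that $d\le|G|\le n$. By Lemma 1(c) and eigenvalue interlacing,
$$\frac1{\tau+1}\sum_{j>\tau}a_j\le\delta\le\sum_{j>\tau}a_j\le T_\tau .$$
We have $\ell_i=\phi_i^\top(\Sigma_G+\delta I)^{-1}\phi_i$, and
$$\sum_{i\in G}\ell_i=\sum_j\frac{a_j}{a_j+\delta}\le\tau+\frac1\delta\sum_{j>\tau}a_j\le2\tau+1=d-1 .$$
Thus $\ell_i/p_i\le d$ and $1/p_i\le d|G|\le n^2$. Since $\Sigma(p)=\Sigma_G$, the first of these bounds is condition (2).

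Let $G'$ be the support of $p'$. Then (3) gives
$$\Sigma_G\preceq2\Sigma(p')+\delta I\preceq2n^2\,\Sigma_{G'}+T_\tau I .$$
Let $Q$ and $Q'$ be the active sets before and after one level. Summing over the groups, of which there are at most $n$, we get
$$\Sigma_Q+T_\tau I\preceq2n^2(\Sigma_{Q'}+T_\tau I).$$
After at most $h$ levels, $\Phi\Phi^\top\preceq(2n^2)^h(\Sigma_S+T_\tau I)$. By Lemma 1(a), the trace of $B/S$ after Step 1 satisfies
$$t_0\le n(2n^2)^hT_\tau\le2^{3h^2}T_\tau. \tag{10}$$

*A fine sweep.* Let $t=\operatorname{tr}(B/S)>0$. The vectors $u_i$, $i\notin S$, are linearly independent and have unit length. Hence (2) holds with $\delta=1/d$. The total mass equals $t$ at every level.

Multiply (3) by $w_G$ and sum over the groups. For the masses $w$ and $w'$ before and after one level, this gives
$$\Sigma(w')+\frac tdI\succeq\Big(1-\frac1{2h}\Big)\Big(\Sigma(w)+\frac tdI\Big).$$
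Since $(1-\frac1{2h})^h\ge\frac12$, the initial and final masses satisfy
$$\Sigma(w^{\rm init})\preceq2\,\Sigma(w^{\rm fin})+\frac tdI .$$

Here $\Sigma(w^{\rm init})=\Psi\Psi^\top$, where $\Psi=(I-\Pi_S)\Phi$ and $\Psi^\top\Psi=B/S$. Let $S'$ be the support of $w^{\rm fin}$. Apply Lemma 1(a) to the block of $B/S$ outside $S$, and then Lemma 1(b) to $B$. We obtain
$$\|B/(S\cup S')\|\le\frac td\le\frac t{2\tau},\qquad \operatorname{tr}\big(B/(S\cup S')\big)\le\frac t2+T_\tau. \tag{11}$$

So the trace after $j$ fine sweeps is at most $2^{-j}t_0+2T_\tau$. By (10), the last sweep starts with $t\le3T_\tau$. Adding pivots cannot increase the trace, and (11) bounds the final norm. This proves (4). If $t=0$ at some point, then (4) is trivial.

*Cost.* There are at most $3h^2+2$ sweeps, so $|S|\le2m(3h^2+2)=O(\tau h^7)$. Before each fine sweep, and at the end, we compute $U$ and the diagonal of $B/S$. This reads $O(n|S|)$ entries and takes $O(n|S|^{\omega-1})$ operations.

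The Gram matrix of a group is a diagonal rescaling of $B_{GG}$ or of $B_{GG}-U_{G:}U_{G:}^\top$. Forming it, computing $\delta$ and $p$, and applying Lemma 3 take $\tilde O(\tau^2)$ entries and $\tilde O(\tau^\omega)$ operations. Each sweep has at most $n/m\le n/\tau$ groups. ∎

### A.5 Proof of Lemma 5

By (6), the indices rejected in Step 2 contribute at most $\operatorname{tr}D/(4t)\le\frac12$ to $\|r\|^2=1$. Before truncation, the list thus has at least $2N-n\ge N$ elements, and Step 2 is well defined.

Every atom $a=e_i/r_i$ in the list satisfies $\langle r,a\rangle=1$ and $\|a\|_D^2\le4t$. In particular, $\langle r,v\rangle=1$.

Let $\bar v$ be the average of the initial $N$ atoms. Then $|\bar v_i|\le4|r_i|$ for all $i$, so $\|\bar v\|\le4$. By (6), $\|\bar v\|_D^2\le32t/\tau$.

Consider one group in Step 3. By the choice of $a$ and $b$,
$$\|w+a-b\|_D^2\le\|w\|_D^2+\|a-b\|_D^2\le\|w\|_D^2+16t .$$
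Hence the final vector $w$ of the group satisfies $\|w\|_D^2\le16tM$. The average of the kept atoms differs from the average of the whole group by $w/(2M)$, which has $D$-norm at most $2\sqrt{t/M}$.

All groups have the same size. So, by the triangle inequality, one halving moves the average of the entire list by at most $2\sqrt{t/M}$. There are at most $h$ halvings, and $M=\tau h^2$. Therefore
$$\|v\|_D\le\sqrt{32t/\tau}+2h\sqrt{t/M}\le8\sqrt{t/\tau}.$$

It remains to count operations. The diagonal of $D$ costs $O(n|S|)$, and the integer parts in Step 2 are found by bisection. Note that $D=H_{JJ}-U_{J:}U_{J:}^\top$. Within a group we store $w$, which has at most $2M$ nonzero entries, together with $U_{J:}^\top w$. An entry of $Dw$, and an update of the stored vectors, then cost $O(M+|S|)$.

Fewer than $N=\tilde O(n)$ pairs are processed in total. The product $Dv$ costs $O(n(M+|S|))$. Since $M+|S|=\tilde O(\tau)$, the claim follows. ∎

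### A.6 Proof of Theorem 6

By (4),
$$B\preceq H\preceq\Big(1+\frac t{n\lambda_n}\Big)B\preceq3\kappa_\tau B .$$
If $J$ is empty, we multiply $g$ by the stored inverse.

Otherwise, put $c=g_J-B_{JS}B_{SS}^{-1}g_S$ and $y^\star=D^{-1}c$. To each $y\in\mathbb R^J$ associate the vector $x$ with
$$x_J=y,\qquad x_S=B_{SS}^{-1}(g_S-B_{SJ}y).$$
Block elimination gives
$$\|x-H^{-1}g\|_H=\|y-y^\star\|_D,\qquad \|y^\star\|_D\le\|g\|_{H^{-1}} .$$

Start from $y=0$ and maintain the residual $r=c-Dy$. If $r\ne0$, apply Algorithm 3 to $r/\|r\|$ and set $y^+=y+\|r\|\,v/\|v\|_D^2$. By (6), $\|r\|^2\ge\frac tn\|y-y^\star\|_D^2$. Lemma 5 then gives
$$\|y^+-y^\star\|_D^2=\|y-y^\star\|_D^2-\frac{\|r\|^2}{\|v\|_D^2}\le\Big(1-\frac\tau{64n}\Big)\|y-y^\star\|_D^2 .$$
Thus $\lceil\frac{128n}\tau\ln\frac1\eta\rceil$ steps suffice. Each costs $\tilde O(n\tau)$, including the update of $r$. Forming $c$ and $x$ costs $O(n^2)$. ∎

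### A.7 Proof of Proposition 7

Let $a=(\lambda_2,\dots,\lambda_{n-1})$ and $c=\sigma_\tau(a)/\sigma_{\tau-1}(a)$. Since $\sigma_\tau(a,\lambda)=\sigma_\tau(a)+\lambda\,\sigma_{\tau-1}(a)$, we have
$$\chi_\tau=\frac{1+c/\lambda_n}{1+c/\lambda_1}.$$
This expression is nondecreasing in $c$. By Lemma 1(c), $c\ge c':=(T_\tau-\lambda_n)/n$. Also $c'\le\lambda_1$. Hence
$$\chi_\tau\ge\tfrac12\big(1+c'/\lambda_n\big)=\tfrac12\big(\kappa_\tau-\tfrac1n\big)\ge\tfrac14\kappa_\tau .$$
∎

### A.8 Proof of Theorem 8

Let $f(x)=\frac12\langle Bx,x\rangle-\langle b,x\rangle$ and $x^\star=B^{-1}b$.

A *run* with parameters $(\tau,q)$ first executes Algorithm 2. It then applies Algorithm 1 to $f$ from $x_0=0$, using Theorem 6 with $\eta=q/6$. After each iteration, it computes the point $\hat x_k$ obtained from $x_k$ by minimizing $f$ over the coordinates in $S$. It stops when $\|B\hat x_k-b\|\le\epsilon\|b\|$. One iteration costs $\tilde O(n^2\log\frac2q)$, and any run that stops returns a correct answer.

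Suppose that $\frac1{6\kappa_\tau}\le q\le\frac1{3\kappa_\tau}$. Then (1) holds, and Proposition 2 gives
$$\|x_k-x^\star\|_B^2\le2\big(1-\sqrt q/4\big)^{2k}\,\|x^\star\|_B^2. \tag{12}$$
Let $e=\hat x_k-x^\star$. Since $(Be)_S=0$, we have $Be=(B/S)e$. Consequently,
$$\|Be\|^2\le\|B/S\|\cdot\|e\|_B^2\le3T_\tau\|x_k-x^\star\|_B^2\le6n\kappa_\tau\big(1-\sqrt q/4\big)^{2k}\|b\|^2 ,$$
where we used $\|x^\star\|_B^2\le\|b\|^2/\lambda_n$. If $\kappa_\tau\le n^2$, this run therefore stops after
$$\tilde O\big(n\tau^{\omega-1}+n^2\sqrt{\kappa_\tau}\log\tfrac1\epsilon\big) \tag{13}$$
operations.

The algorithm interleaves all runs in which $\tau<n$ and $1/q\le6n^2$ are nonnegative powers of two, together with a direct solve of cost $O(n^\omega)$. It gives these $O(\log^2n)$ processes equal time and returns the first answer.

Fix any $1\le\tau<n$. If $\tau>n/2$ or $\kappa_\tau>n^2$, then the direct solve meets the bound (13). Otherwise, let $\tau'$ be the power of two in $[\tau,2\tau)$. Then $\tau'<n$ and $\kappa_{\tau'}\le\kappa_\tau$. One of the values of $q$ lies in $[\frac1{6\kappa_{\tau'}},\frac1{3\kappa_{\tau'}}]$, and the corresponding run meets (13). ∎

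### A.9 Proof of Corollary 9

Run Algorithm 2 once. Apply Algorithm 1 to $f$, with $LB$ in the role of $H$ and with $q=\mu/L$. By Proposition 2, it needs $O(\sqrt{L/\mu}\log\frac1\epsilon)$ gradients.

Each iteration requires solving a system with $B$ to relative accuracy $\frac\mu{6L}$ in the $B$-norm. If $K>n^2$, we solve it directly, at cost $O(n^\omega)=O(n^2\sqrt K)$. Otherwise, we apply Algorithm 1 to the corresponding quadratic function, with the matrix $H$ from (5) and $q=\frac1{3K}$. Condition (1) holds, and hence so does (12). Thus $O(\sqrt K\log\frac{2L}\mu)$ iterations suffice, and by Theorem 6 each costs $\tilde O(n^2)$. ∎
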